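\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathbf{p}}
\newcommand{\pb}{\bar{\mathbf{p}}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\yb}{\bar{\mathbf{y}}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\gam}{\bm{\gamma}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\mathsf{T}}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Polynomial-Time Approximation of Stackelberg Solutions in Energy Trading Games with Demand Response Aggregators}
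\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, the best profit guarantee available to a computationally efficient demand-response (DR) aggregator is characterized for the load-shifting Stackelberg game of Kampezidou, Romberg, Vamvoudakis and Mavris. An algorithm is proposed that solves one decomposable convex program and then probes the prosumers' cumulative response in the plane spanned by the program's solution and the market price. The number of probes depends on neither the number of prosumers nor the number of hours. For every flexibility parameter $a>1$, and without a price cap, the algorithm earns a fraction $\rho(a)-\epsilon$ of the global Stackelberg profit, where $\rho(a)$ is the worst-case gap of the convex program. Earning $\rho(a)+\epsilon$ is proved Unique-Games-hard, even when all private data are known. For $a\geq2$, the threshold lies between $(3a+1)/(4a+1)$ and $(3a+1)/(4a)$. When $a$ is unrestricted it equals $3/4$, and a tariff that uses no information about the prosumers attains it. Finally, a tight price cap is shown to rule out every constant guarantee.
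\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{s} renewable generation grows, the value of electricity varies more from hour to hour, and moving demand between hours becomes an important grid service. Small prosumers provide this service through a DR-aggregator, who trades in the wholesale market and offers one hourly tariff to all of them. Choosing the tariff is a bilevel program whose lower-level data are private. A useful method for it should scale to many prosumers, ask little about each of them, and earn a profit close to that of the Stackelberg solution. This paper asks how much profit any scalable method can guarantee, and how much of that guarantee is lost by keeping the prosumers' data local.

\emph{Related Work:} The game is due to Kampezidou, Romberg, Vamvoudakis and Mavris \cite{source}, who fit the cumulative best response in a finite basis and optimize the fitted profit. Their error bounds involve the unknown approximation error of the basis and a local growth constant. They also require a global maximizer of a nonconcave function, which is assumed to lie near a true solution. Exact methods solve a mathematical program with equilibrium constraints (MPEC) by integer programming \cite{ruiz,zugno}, while recent decentralized methods rely on learning and zeroth-order updates \cite{cianchi,jiang}. With a separate tariff for each prosumer, a closely related problem is convex \cite{shomalzadeh}. Profit can also be maximized from observed purchases for one buyer with a homogeneous valuation \cite{roth}, and for separable valuations \cite{ji}. A different retail model, based on contract choice, is APX-hard \cite{jacquet}. For a single good, constant guarantees are known for uniform prices \cite{bcw} and for prior-free constant-share payments \cite{bhm}. For a common tariff in the time-coupled game of \cite{source}, neither a constant guarantee nor a hardness threshold appears to be known.

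Several ideas are borrowed from other areas. Relaxation gaps are known to become Unique Games hardness thresholds for constraint satisfaction problems \cite{raghavendra,mnrs,evw}. The closest such result is that of Ene, Vondr\'ak and Wu \cite{evw}, which concerns finite domains and supplies no general rounding algorithm. The reduction given here uses the hypercube test of \cite{ckkrs} and the argument of \cite{kkl}. Analyzing a rounding scheme through the gap of an auxiliary instance goes back to \cite{rs}. The auxiliary game built here relies on the fact that a function of bounded energy is nearly affine at most scales \cite{dorronsoro}, a principle used for flow-cut gaps in \cite{lr}. The proof of Theorem \ref{thm:explicit} adapts a variational inequality argument for congestion games \cite{css}, and that of Theorem \ref{thm:alg} uses a perturbation from contract theory \cite{drt}.

\emph{Contributions:} First, a tariff that passes on one quarter of the market price differences is shown to earn $3/4$ of the optimal profit, and explicit bounds are derived for the gap $\rho(a)$ of a convex relaxation (Theorem \ref{thm:explicit}). Second, the $T$-dimensional tariff search is reduced to a search in one plane, with no loss in the worst-case ratio. This gives a polynomial-time algorithm with ratio $\rho(a)-\epsilon$ (Theorems \ref{thm:plane} and \ref{thm:alg}). Third, this ratio is proved optimal for every $a>1$, by a reduction from Unique Games that uses only the prosumers of \cite{source} (Theorem \ref{thm:hard} and Corollary \ref{cor:main}). The optimal ratio is therefore reached by a method that needs only sums over prosumers.

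\emph{Nomenclature}:
\begin{equation*}
\begin{array}{rl}
T,\ N & \text{numbers of hours and prosumers (par.)}\\
\lam,\ \p & \text{market prices (par.), tariff (var.)}\\
\mathbf{x}_i^0,\ u_i & \text{schedule and inelasticity of $i$ (par.)}\\
a,\ b & \text{flexibility and asymmetry (par.)}\\
\y_i(\p),\ \dd(\p) & \text{trade of $i$, cumulative trade (fun.)}\\
g,\ \hat g & \text{aggregator's profit, relaxed profit (fun.)}\\
g^\star,\ U & \text{Stackelberg value, relaxed value (par.)}\\
G & \text{value with personalized tariffs (par.)}\\
\rho(a) & \text{worst-case ratio $g^\star/U$ (par.)}
\end{array}
\end{equation*}

Section \ref{sec:form} states the game and its relaxation. Section \ref{sec:main} presents the algorithm and its optimality. Section \ref{sec:ex} examines examples and the role of the assumptions, and Section \ref{sec:concl} concludes. The hardness reduction is given in the Appendix.

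\section{Stackelberg Game and Its Relaxation}\label{sec:form}
The DR-aggregator knows the market prices $\lam\in\R^T$, whose smallest and largest entries are $\lambda^{\min}>0$ and $\lambda^{\max}$. She announces a tariff $\p\in\R^T$, to which $N$ prosumers respond. All data are rational, and $\|\cdot\|$ is the Euclidean norm.

\subsection{The prosumer's problem}
Prosumer $i$ has a schedule $\mathbf{x}_i^0\geq0$ and an inelasticity $u_i>0$. Her new demand must satisfy $0\leq x_{it}\leq ax_{it}^0$, where $a>1$.

\begin{assumption}\label{ass:shift}
Every prosumer keeps her daily demand, i.e., $\one\tp\mathbf{x}_i=\one\tp\mathbf{x}_i^0$. This is the energy arbitrage case $Q_i=0$ of \cite{source}, and it is in force unless stated otherwise.
\end{assumption}

The trade $\y_i=\mathbf{x}_i^0-\mathbf{x}_i$ then ranges over
\begin{equation}\label{eq:Y}
\Y_i=\{\vv:\one\tp\vv=0,\ -(a-1)x_{it}^0\leq v_t\leq x_{it}^0\ \forall t\},
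\end{equation}
and the unique best response is
\begin{equation}\label{eq:br}
\y_i(\p)=\arg\max_{\vv\in\Y_i}\{\p\tp\vv-u_i\|\vv\|^2\}.
\end{equation}
With $b=\max\{a-1,1/(a-1)\}\geq1$, it holds that
\begin{equation}\label{eq:sym}
\mathbf{0}\in\Y_i,\qquad -\Y_i\subseteq b\,\Y_i .
\end{equation}

For profiles $\y=(\y_1,\dots,\y_N)$ and $\vv$, write $\Sigma\y=\sum_i\y_i$, $\langle\y,\vv\rangle=\sum_i2u_i\y_i\tp\vv_i$ and $\|\y\|_u^2=\langle\y,\y\rangle$. Let $\Y=\prod_i\Y_i$. The profile $\y=\y(\p)$ is characterized by
\begin{equation}\label{eq:vi}
\p\tp\Sigma(\vv-\y)\leq\langle\y,\vv-\y\rangle,\qquad\forall\vv\in\Y .
\end{equation}
Let $\dd(\p)=\Sigma\y(\p)$. Taking $\vv=\mathbf 0$ in (\ref{eq:vi}), and adding two instances of (\ref{eq:vi}), gives respectively
\begin{equation}\label{eq:mono}
\|\y(\p)\|_u^2\leq\p\tp\dd(\p),\quad(\p-\q)\tp(\dd(\p)-\dd(\q))\geq0 .
\end{equation}

\subsection{The aggregator's problem}
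The profit from prosumer $i$ is $g_i(\p)=(\lam-\p)\tp\y_i(\p)$. With $g=\sum_ig_i$, the Stackelberg value is
\begin{equation*}
g^\star=\sup\{g(\p):\p\in\mathbb{P}\},\qquad\mathbb{P}=[0,p^{\max}]^T .
\end{equation*}
Note that $g^\star\geq g(\mathbf 0)=0$. An algorithm has \emph{ratio} $c$ if it always returns a feasible tariff with $g(\p)\geq cg^\star$.

The game is \emph{uncapped} if $p^{\max}=\infty$. Adding a multiple of $\one$ to $\p$ or $\lam$ changes no response and no profit, so in an uncapped game both may be treated as arbitrary real vectors.

\begin{assumption}\label{ass:cap}
It holds that $\lambda^{\max}-\lambda^{\min}\leq4p^{\max}$. For the choice $p^{\max}=\lambda^{\min}$ of \cite{source}, this reads $\lambda^{\max}\leq5\lambda^{\min}$.
\end{assumption}

\subsection{The relaxed problem}
Let $\sigma_i(\q)=\max_{\vv\in\Y_i}\q\tp\vv\geq0$ and define
\begin{align}
\hat g_i(\p)&=\max_{\y_i\in\Y_i}\{\lam\tp\y_i-2u_i\|\y_i\|^2-\sigma_i(\p-2u_i\y_i)\},\label{eq:ghat}\\
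G_i&=\max_{\y_i\in\Y_i}\{\lam\tp\y_i-2u_i\|\y_i\|^2\}.\nonumber
\end{align}
Put $\hat g=\sum_i\hat g_i$, $G=\sum_iG_i$ and $U=\max_{\p\in\R^T}\hat g(\p)$. This relaxation results from the MPEC when the payment is rewritten by duality, as in \cite{ruiz,zugno}, and complementarity is then dropped. By linear programming duality,
\begin{equation*}
\sigma_i(\q)=\min_{\mu\in\R}\sum_tx_{it}^0\max\{q_t-\mu,(a-1)(\mu-q_t)\}.
\end{equation*}
Maximizing $\hat g$ over $\R^T$ or $\mathbb P$ is thus a convex quadratic program with $O(NT)$ variables and value at most $G$. Its optimum is attained and can be computed in polynomial time \cite{ktk}.

\begin{lemma}\label{lem:env}
The function $g_i$ is Lipschitz continuous on $\R^T$, the function $\hat g_i$ is concave, and $g_i\leq\hat g_i\leq G_i=\max g_i$. For every $\p$ and $\epsilon>0$ there is a finite list of tariffs with average $\p$, on which the average of $g_i$ is at least $\hat g_i(\p)-\epsilon$.
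\end{lemma}
\begin{proof}
The response is a projection of $\p/(2u_i)$ onto $\Y_i$, so it is bounded and Lipschitz. The optimal value $\Phi_i(\p)$ of (\ref{eq:br}) is Lipschitz because $\Y_i$ is bounded. Hence $g_i=\lam\tp\y_i-u_i\|\y_i\|^2-\Phi_i$ is Lipschitz.

The objective in (\ref{eq:ghat}) is jointly concave and at most $G_i$. At $\y_i=\y_i(\p)$ it equals $g_i(\p)$, since optimality in (\ref{eq:br}) means $\sigma_i(\p-2u_i\y_i)=(\p-2u_i\y_i)\tp\y_i$. Every $\y_i\in\Y_i$ is the response to the tariff $2u_i\y_i$, so $\max g_i=G_i$.

Let $\bar g(\p)$ be the supremum of $\sum_j\theta_jg_i(\q^j)$ over finite convex combinations $\sum_j\theta_j\q^j=\p$. It is concave and finite, so it has a supergradient $-\vv$ at $\p$. Therefore,
\begin{equation}\label{eq:super}
\bar g(\p)\geq g_i(\q)+\vv\tp(\q-\p),\qquad\forall\q\in\R^T .
\end{equation}
If $\vv\notin\Y_i$, some $\q$ has $\vv\tp\q>\sigma_i(\q)$. Since $g_i(s\q)\geq-\sigma_i(-\lam)-s\sigma_i(\q)$ for $s>0$, inequality (\ref{eq:super}) fails at $s\q$ for large $s$. Hence $\vv\in\Y_i$. Substituting $\q=2u_i\y_i$ in (\ref{eq:super}) and maximizing over $\y_i\in\Y_i$ now gives $\bar g(\p)\geq\hat g_i(\p)$.

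Finally, take a nearly optimal combination, approximate its weights by rationals, and translate all its points slightly to restore the average $\p$. Repeating points makes the weights equal.
\end{proof}

By Lemma \ref{lem:env}, $G$ is the profit of a fully informed DR-aggregator with personalized tariffs, and $g^\star\leq U\leq G$. Define
\begin{equation}\label{eq:rho}
\rho(a)=\inf\, g^\star/U,
\end{equation}
where the infimum is over all uncapped games with parameter $a$ and $U>0$, with any $N$ and $T$. The two constructions below build new games without changing $a$.

\begin{remark}\label{rem:copy}
Copies: Let $w,r>0$. Let $h_1,\dots,h_T$ be distinct hours of another game, with market prices $r\lambda_t$ plus a common constant. Give a new prosumer the inelasticity $r^2u_i/w$ and the schedule $(w/r)x_{it}^0$ at $h_t$, with zero elsewhere. Substitution in (\ref{eq:br}) and (\ref{eq:ghat}) shows that her profit and relaxed profit are $wg_i(\q)$ and $w\hat g_i(\q)$, where $q_t=p_{h_t}/r$. She is called a \emph{copy} of $i$ with weight $w$ and scale $r$.
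\end{remark}

\begin{remark}\label{rem:link}
Links: Suppose a schedule equals $X,X'>0$ at two hours $h,h'$ and is zero elsewhere. Put $z=p_h-p_{h'}$, $\Delta=\lambda_h-\lambda_{h'}$ and $k=1/(4u_i)$. The trade is $(\xi,-\xi)$, where $\xi$ is $kz$ clipped to the interval
\begin{equation*}
[-\min\{(a-1)X,X'\},\ \min\{X,(a-1)X'\}],
\end{equation*}
and the profit is $(\Delta-z)\xi$. This prosumer is called a \emph{link} on $(h,h')$ with slope $k$. Taking $X=X'$ gives any symmetric interval $[-\theta,\theta]$. Taking $X=(a-1)X'=\theta$ gives $[-\theta/b,\theta]$.
\end{remark}

\section{Scalable Decentralized Pricing with the Optimal Approximation Ratio}\label{sec:main}
This section first bounds $\rho(a)$ by means of explicit tariffs. It then shows that $\rho(a)$ itself is achievable and cannot be exceeded. Let $\lam'=\lam-\lambda^{\min}\one$.

\begin{theorem}\label{thm:explicit}
Under Assumptions \ref{ass:shift} and \ref{ass:cap}, the following hold.
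\begin{enumerate}
\item The tariff $\lam'/4$ is feasible and $g(\lam'/4)\geq\frac34G\geq\frac34g^\star$.
\item For every $\pb\in\mathbb P$, the tariff
\begin{equation*}
\p=\frac{b+1}{4b+5}\,\lam'+\frac{3b+4}{(4b+5)^2}\,\pb
\end{equation*}
is feasible and $g(\p)\geq\frac{3b+4}{4b+5}\,\hat g(\pb)$.
\item The gap satisfies $\frac{3b+4}{4b+5}\leq\rho(a)\leq\frac{3b+4}{4b+4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\tau=0$ and $\pb=\mathbf 0$ in part 1, and $\tau=1/(b+1)$ in part 2. Set $\eta=1/(4+\tau)$, $c=1-\eta$ and $\kappa=\eta c\tau$. In both parts $\p=\eta\lam'+\kappa\pb$, which is feasible because $4\eta+\kappa\leq1$.

Fix $\yb\in\Y$ and define the linear function $\psi(\vv)=\pb\tp\Sigma\vv-\langle\yb,\vv\rangle$. For $\y=\y(\p)$,
\begin{equation*}
g(\p)/c=\lam\tp\Sigma\y-\eta\tau\psi(\y)-\eta\tau\langle\yb,\y\rangle .
\end{equation*}
Inequality (\ref{eq:vi}) with $\vv=\yb$, divided by $\eta$, reads
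\begin{equation*}
\lam\tp\Sigma\y\geq\lam\tp\Sigma\yb+c\tau\psi(\yb-\y)+\langle c\tau\yb-\y/\eta,\ \yb-\y\rangle .
\end{equation*}
Combining the two relations,
\begin{align*}
g(\p)/c\geq{}&\lam\tp\Sigma\yb-\psi(\tau\y-c\tau\yb)+c\tau\|\yb\|_u^2\\
&+(4+\tau)\|\y\|_u^2-2(2+\tau)\langle\yb,\y\rangle .
\end{align*}
Completing the square bounds the second line from below by $-\eta(2+\tau)^2\|\yb\|_u^2=-(1+c\tau)\|\yb\|_u^2$. Hence,
\begin{equation}\label{eq:key}
g(\p)/c\geq\lam\tp\Sigma\yb-\|\yb\|_u^2-\psi(\tau\y-c\tau\yb).
\end{equation}
For $\tau=0$, maximizing over $\yb$ proves part 1. For $\tau=1/(b+1)$, the point $\tau\y+c\tau b(-\yb/b)$ lies in $\Y$ by (\ref{eq:sym}), since $\tau+c\tau b\leq1$. The value of $\psi$ there is at most $\sum_i\sigma_i(\pb-2u_i\yb_i)$. Maximizing over $\yb$ in (\ref{eq:key}) proves part 2, and with it the lower bound in part 3.

For the upper bound, take two hours with $\Delta=1$ and let $\theta=b/(2b+2)$. Use one link with slope $1$ and interval $[-\theta/b,\theta]$, and one with slope $k$ and interval $[-(1-\theta)/b,1-\theta]$. The profit is nonpositive unless $0\leq z\leq1$, in which case it is at most $(1-z)(z+1-\theta)\leq(1-\theta/2)^2$.

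For a link with slope $k$ and interval $[-\vartheta/b,\vartheta]$, the choice $\y_i=(\vartheta,-\vartheta)$ in (\ref{eq:ghat}) gives $\hat g_i(\mathbf 0)\geq\vartheta-(1+1/b)\vartheta^2/k$. The two links thus give $U\geq\theta/2+1-\theta-O(1/k)$. Letting $k\to\infty$ yields $\rho(a)\leq1-\theta/2=(3b+4)/(4b+4)$.
\end{proof}

The tariffs of Theorem \ref{thm:explicit} combine $\lam$ and $\pb$ with fixed coefficients. The next theorem shows that optimizing these two coefficients reaches $\rho(a)$, although the numerator in (\ref{eq:rho}) optimizes all $T$ prices. The proof embeds the game at many scales in a larger game, where no tariff does much better than such a combination.

\begin{theorem}\label{thm:plane}
For every uncapped game, $\pb\in\R^T$ and $\delta>0$,
\begin{equation}\label{eq:plane}
\max_{\gam\in\R^2}\{g(\gamma_1\lam+\gamma_2\pb)-\delta\|\gam\|^2\}\geq\rho(a)\,\hat g(\pb)-4\delta .
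\end{equation}
\end{theorem}
\begin{proof}
Denote the left side by $V$. Since $g(\mathbf 0)=0$ and $g\leq G$, it holds that $V\geq0$, and the maximum is attained in the disc $\delta\|\gam\|^2\leq G$. Both sides are therefore continuous in $(\pb,\delta)$. We may assume that $\delta$ and $\pb$ are rational and that $\pb$ has distinct entries. Choose an integer $s\geq1$ such that the distinct points $\cc_t=s(\lambda_t,\bar p_t)$ belong to $\mathbb Z^2$.

\emph{Step 1: An auxiliary game.} Fix integers $L,n\geq1$. The hours are the points $\h\in\mathbb B=\{1,\dots,n\}^2$, and the market price at $\h$ is $h_1$. Let $\e_1,\e_2$ be the unit vectors. For $r\in\{2,4,\dots,2^L\}$, call $(r,\h)$ \emph{admissible} if $\h$, $\h+r\e_1$, $\h+r\e_2$ and all $\h+r\cc_t$ lie in $\mathbb B$.

For each admissible pair, place a copy of every prosumer on the hours $(\h+r\cc_t)_t$, with scale $rs$ and weight $1/(Ln^2)$. The weights of the admissible pairs sum to some $w_n\leq1$, and $w_n\to1$ as $n\to\infty$ for fixed $L$.

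On every grid edge $(\h+\e_j,\h)$, place a link with slope $k=2\delta/n^2$ and interval $[-k\theta,k\theta]$. Here $\theta>1$ is chosen so that $k\theta(\theta-1)>G+\delta$. These links have $\Delta=1$ if $j=1$ and $\Delta=0$ if $j=2$.

\emph{Step 2: Its relaxed value.} Under the tariff $p(\h)=h_2$, every copy faces $\pb$ plus a constant. The links earn at least $-2\delta$ in total, and their relaxed profit is no smaller. The relaxed value of the auxiliary game is thus at least
\begin{equation}\label{eq:auxU}
w_n\hat g(\pb)-2\delta .
\end{equation}

\emph{Step 3: Tariffs are nearly affine at most scales.} For any $p:\mathbb B\to\R$, let $\mathcal E=n^{-2}\sum z^2$, where $z$ runs over the price differences on the grid edges. Define $\gam(r,\h)\in\R^2$ and $\bm\varepsilon(r,\h)\in\R^T$ by
\begin{align*}
\gamma_j(r,\h)&=(p(\h+r\e_j)-p(\h))/r,\\
\varepsilon_t(r,\h)&=(p(\h+r\cc_t)-p(\h))/r-\cc_t\tp\gam(r,\h).
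\end{align*}
We claim that, with sums over admissible pairs,
\begin{equation}\label{eq:diff}
\frac1{Ln^2}\sum\|\gam\|^2\leq\mathcal E,\qquad
\frac1{Ln^2}\sum\|\bm\varepsilon\|^2\leq\frac{C\mathcal E}{L},
\end{equation}
where $C$ depends only on $\cc_1,\dots,\cc_T$.

Each $\gamma_j$ is an average of $r$ edge differences, and for fixed $r$ each edge occurs in at most $r$ of these averages. Convexity of the square gives the first bound.

For the second bound, extend $p$ to the torus $(\mathbb Z/2n\mathbb Z)^2$ by the reflections $h_j\mapsto1-h_j$. The torus mean of $\sum_j(p(\h+\e_j)-p(\h))^2$ is then $\mathcal E$. At frequency $\bm\xi\in(-\pi,\pi]^2$, the map $p\mapsto\varepsilon_t(r,\cdot)$ has the Fourier multiplier
\begin{equation*}
m_{rt}(\bm\xi)=\frac1r\Big(e^{\mathrm ir\cc_t\tp\bm\xi}-1-\sum_{j=1}^2c_{tj}(e^{\mathrm ir\xi_j}-1)\Big).
\end{equation*}
The expression in parentheses is bounded, and its linear terms cancel. Hence $|m_{rt}|\leq C_0\min\{r\|\bm\xi\|^2,1/r\}$, with $C_0$ depending only on the $\cc_t$. Summing two geometric series over the dyadic $r$,
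\begin{equation*}
\sum_r|m_{rt}(\bm\xi)|^2\leq\tfrac83C_0^2\|\bm\xi\|^2\leq\tfrac{2\pi^2}3C_0^2\sum_j|e^{\mathrm i\xi_j}-1|^2 .
\end{equation*}
By Parseval's identity, the torus mean of $\sum_r\varepsilon_t(r,\h)^2$ is at most $\frac{2\pi^2}3C_0^2\mathcal E$. The torus has $4n^2$ points, so the claim holds with $C=\frac{8\pi^2}{3}TC_0^2$.

\emph{Step 4: Its Stackelberg value.} The copies earn at most $G$ in total, and each link earns at most $k\Delta^2/4$. If some edge has $|z|>\theta$, its link loses more than $G+\delta$, and the total profit is negative. Otherwise no link is clipped. Using $z\leq1+z^2/4$, the links then earn
\begin{equation*}
k\sum(\Delta z-z^2)\leq2\delta-\tfrac32\delta\mathcal E .
\end{equation*}
Up to a constant, the copies at $(r,\h)$ face the tariff $\gamma_1\lam+\gamma_2\pb+\bm\varepsilon/s$. If $\ell$ is a Lipschitz constant of $g$, their profit before weighting is at most $V+\delta\|\gam\|^2+\ell\|\bm\varepsilon\|$. By (\ref{eq:diff}) and the Cauchy--Schwarz inequality, the total profit is at most
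\begin{equation}\label{eq:auxg}
V+2\delta-\frac\delta2\mathcal E+\ell\sqrt{\frac{C\mathcal E}L}\leq V+2\delta+\frac{\ell^2C}{2\delta L}.
\end{equation}

The auxiliary game has parameter $a$. By (\ref{eq:rho}), the right side of (\ref{eq:auxg}) is therefore at least $\rho(a)$ times (\ref{eq:auxU}). Letting $n\to\infty$ and then $L\to\infty$ proves (\ref{eq:plane}).
\end{proof}

The auxiliary game appears only in the analysis. Algorithm \ref{alg:main} searches the plane directly and does not need the value of $\rho(a)$.

\begin{algorithm}[t]
\caption{Relaxation and Plane Search}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\lam$, $b$, rational $\epsilon\in(0,1)$
\STATE Set $M=\lceil2/\sqrt\epsilon\,\rceil$ and $J=\lceil12(b+4M)/\epsilon^2\rceil$
\STATE Compute $\pb\in\arg\max\hat g$
\FOR{$\gam\in[-M,M]^2\cap(\mathbb Z/J)^2$}
\STATE Send $\gamma_1\lam+\gamma_2\pb$, shifted so that its least entry is $0$
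\STATE Receive the cumulative trade and record the profit
\ENDFOR
\STATE Announce the most profitable tariff $\p^{\epsilon}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
In an uncapped game, Algorithm \ref{alg:main} uses $O(b^2\epsilon^{-6})$ cumulative responses and returns a tariff with
\begin{equation*}
g(\p^{\epsilon})\geq(\rho(a)-3\epsilon)\,U .
\end{equation*}
Its running time is polynomial in the input size, $b$ and $1/\epsilon$.
\end{theorem}
\begin{proof}
The grid has $(2MJ+1)^2=O(b^2\epsilon^{-6})$ points. It contains the origin, so assume $U>0$. Apply Theorem \ref{thm:plane} with $\delta=\epsilon U/4$. Its maximizer $\gam$ satisfies $\delta\|\gam\|^2\leq U$, and so lies in $[-M,M]^2$. The tariff $\p=\gamma_1\lam+\gamma_2\pb$ has $g(\p)\geq(\rho(a)-\epsilon)U$. It remains to bound the loss from the grid independently of the prosumers' data.

By the definition of $G$, every $\y\in\Y$ has $\lam\tp\Sigma\y\leq G+\|\y\|_u^2$. Let $\yb$ attain (\ref{eq:ghat}) at $\pb$, and let $D=\sum_i\sigma_i(\pb-2u_i\yb_i)$. From $\hat g(\pb)\geq0$ and the preceding bound at $\yb/2$,
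\begin{equation*}
D+\|\yb\|_u^2\leq\lam\tp\Sigma\yb\leq2G+\tfrac12\|\yb\|_u^2 .
\end{equation*}
Consequently $\pb\tp\Sigma\y\leq D+\langle\yb,\y\rangle\leq2G+\|\y\|_u^2$ on $\Y$. Put $s=b+4M$. Applying both bounds to $\pm\y/s$, which lie in $\Y$ by (\ref{eq:sym}), gives
\begin{equation*}
X:=\max\{|\lam\tp\Sigma\y|,|\pb\tp\Sigma\y|\}\leq2sG+\|\y\|_u^2/s .
\end{equation*}
If $\y$ is the response to a combination with coefficients in $[-M,M]^2$, then $\|\y\|_u^2\leq2MX\leq sX/2$ by (\ref{eq:mono}). Since $G\leq\frac43U$ by Theorem \ref{thm:explicit}, every such response has
\begin{equation}\label{eq:X}
X\leq4sG\leq6sU .
\end{equation}

Now round $(1-\epsilon)\gam+\epsilon(1,0)$ to the nearest grid point. The corresponding tariff is $\p'=\p+\epsilon(\lam-\p)+\q$, where $\q$ combines $\lam$ and $\pb$ with coefficients of absolute value at most $1/(2J)$. Write $\dd=\dd(\p)$ and $\dd'=\dd(\p')$. By (\ref{eq:mono}),
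\begin{equation*}
(\lam-\p)\tp\dd'\geq g(\p)-\q\tp(\dd'-\dd)/\epsilon .
\end{equation*}
Together with (\ref{eq:X}), this gives
\begin{align*}
g(\p')&=(1-\epsilon)(\lam-\p)\tp\dd'-\q\tp\dd'\\
&\geq(1-\epsilon)g(\p)-(|\q\tp\dd|+|\q\tp\dd'|)/\epsilon\\
&\geq g(\p)-\epsilon U-\frac{12sU}{J\epsilon}\geq(\rho(a)-3\epsilon)U.\qedhere
\end{align*}
\end{proof}

To state the converse, recall that a \emph{unique game} with $R$ labels is a bipartite multigraph with a permutation $\pi_e$ of $\{1,\dots,R\}$ on each edge $e=(v,v')$. A labeling $l$ satisfies $e$ if $\pi_e(l(v))=l(v')$. The value is the largest fraction of edges that one labeling satisfies. The following statement is Khot's Unique Games Conjecture \cite{khot}, of which a proof is given in the recent preprint \cite{ugt}.

\smallskip\noindent\textbf{(UG)} \emph{For every $\zeta\in(0,1/2)$ there is an $R$ such that it is NP-hard to distinguish unique games with $R$ labels and value at least $1-\zeta$ from those with value at most $\zeta$.}\smallskip

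Only Theorem \ref{thm:hard} and Corollary \ref{cor:main} depend on (UG).

\begin{theorem}\label{thm:hard}
Fix an uncapped game with parameter $a$ and values $g^\star<U$, and let $0<\epsilon<(U-g^\star)/2$. Given (UG), it is NP-hard to distinguish the following two cases, for games with the same $a$ and with $\lambda^{\max}\leq2\lambda^{\min}$.
\begin{enumerate}
\item Some tariff with entries in $[0,\lambda^{\min}]$ earns at least $U-\epsilon$.
\item No real tariff earns more than $g^\star+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{corollary}\label{cor:main}
Given (UG) and $\mathrm P\neq\mathrm{NP}$, the supremum of the ratios of polynomial-time algorithms with full access to the data is as follows.
\begin{enumerate}
\item For uncapped games and any fixed $a>1$, it equals $\rho(a)$ and is approached by Algorithm \ref{alg:main}.
\item For $p^{\max}=\lambda^{\min}$, under Assumption \ref{ass:cap} and for fixed $a>1$, it lies between $\frac{3b+4}{4b+5}$ and $\rho(a)$.
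\item If $a$ is part of the input, it equals $3/4$ in both settings and is attained by the tariff $\lam'/4$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems \ref{thm:explicit} and \ref{thm:alg} give the lower bounds. For the upper bounds, apply Theorem \ref{thm:hard} with a small $\epsilon$ to a game whose ratio $g^\star/U$ is close to $\rho(a)$. The profit of a rational tariff is computable in polynomial time, so an algorithm with a ratio above $\rho(a)$ would distinguish the two cases. Finally, $\rho(a)\to3/4$ as $a\to\infty$ by Theorem \ref{thm:explicit}.
\end{proof}

\begin{remark}
Scalability: The probes of Algorithm \ref{alg:main} can be sent in one batch. Each requires $N$ independent projections and one summation. The relaxation also decomposes, since $\hat g$ is a sum of concave functions of the common variable $\p$. It need not be solved exactly: for any $\pb$ with $\hat g(\pb)\geq0$, the proof of Theorem \ref{thm:alg} gives a profit of at least $\rho(a)\hat g(\pb)-3\epsilon U$.
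\end{remark}

\begin{remark}
Privacy: The tariff $\lam'/4$ is chosen without any message from the prosumers. In Algorithm \ref{alg:main}, each prosumer can evaluate $\hat g_i$ and a supergradient locally. A cutting-plane method needs only the sums of these quantities, and the plane search needs only $\dd(\p)$. This is privacy in the sense of \cite{source}, where individual models are not transmitted. No differential privacy guarantee is claimed for Algorithm \ref{alg:main}.
\end{remark}

\section{Analytical Examples and Extensions}\label{sec:ex}
The following observations describe the scope of the results.

\begin{enumerate}
\item For $a=2$, the value used in most experiments of \cite{source}, it holds that $7/9\leq\rho(2)\leq7/8$. With $\pb$ maximizing $\hat g$ over $\mathbb P$, the tariff $\frac29\lam'+\frac7{81}\pb$ has ratio $7/9$.

\item Without information about the prosumers, $3/4$ is optimal for every $a>1$, even with $T=2$ and randomization. Consider a single link with $\Delta=1$ and interval $[-1,1]$. A difference $z\in[0,1]$ earns the fraction $4z(1-z)$ of the optimum if the slope is $1$, and at most $(1-z)/(1-1/k)$ if the slope is $k\geq2$. Other differences earn nothing positive. The claim follows as $k\to\infty$ from $\frac13\cdot4z(1-z)+\frac23(1-z)\leq\frac34$. In uncapped games, information therefore improves the efficient guarantee by $\rho(a)-3/4=\Theta(1/b)$.

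\item The $3/4$ guarantee extends to curtailment. Let $a\geq1$, and let prosumer $i$ sell a net amount $Q_i$ with $0\leq Q_i/T\leq\min_tx_{it}^0$. Write her trade as $(Q_i/T)\one+\vv$. Then $\vv$ ranges over a compact convex subset of $\one^\perp$ containing $\mathbf 0$, and her discomfort is $u_i\|\vv\|^2$ plus a constant. Part 1 of Theorem \ref{thm:explicit} used nothing more. The additional profit $(Q_i/T)\one\tp(\lam-\p)$ is at most $(Q_i/T)\one\tp\lam$ on $\mathbb P$, and $\lam'/4$ earns at least $3/4$ of this bound.

\item More detailed load constraints, proposed as future work in \cite{source}, are also covered. Fix a rational $b\geq1$ and allow all polytopes $\Y_i\subseteq\one^\perp$ that are given by linear inequalities and satisfy (\ref{eq:sym}). This class contains the links for $a=b+1$, is closed under copies, and has a quadratic program as its relaxation. No other property of (\ref{eq:Y}) enters the proofs. Theorems \ref{thm:explicit}--\ref{thm:hard} thus hold for it, with $\rho(a)$ replaced by the gap of the class.
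\end{enumerate}

In contrast, Assumption \ref{ass:cap} cannot simply be removed.

\begin{proposition}\label{prop:cap}
Let $p^{\max}=\lambda^{\min}$, with $a$ and $\lam$ unrestricted parts of the input. For every $\epsilon>0$, achieving the ratio $T^{-1+\epsilon}$ is NP-hard.
\end{proposition}
\begin{proof}
Take a graph on $\{1,\dots,n\}$, $n\geq4$, with independence number $\alpha$. Vertex $v$ receives two hours $v^-,v^+$ with market prices $2v-1$ and $2v+1$. Thus $T=2n$ and $p^{\max}=1$. Set $a-1=b=n^7$ and $k=3n^3$.

Place a link on $(v^+,v^-)$ with slope $1$ and interval $[-1/b,1]$. For each edge $\{v,w\}$ with $v<w$, place a link on $(v^+,w^-)$ with slope $k$ and interval $[-k/b,k]$. The latter has $-2n\leq\Delta\leq0$. All links with $z\leq0$ together contribute at most $1$ in absolute value. For $z>0$, a vertex link earns $(2-z)z\leq\min\{1,2z\}$, and an edge link earns at most $-kz^2$.

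Set $(p_{v^-},p_{v^+})=(0,1)$ on a maximum independent set and $(1,0)$ elsewhere. No edge link then has $z>0$, so $g^\star\geq\alpha-1$.

Conversely, a nonnegative profit forces $kz^2\leq n+1$, and hence $z\leq1/n$, on every edge link with $z>0$. The possibly empty intervals $(p_{v^-},p_{v^+}-1/n)\subseteq[0,1]$ are then disjoint for adjacent vertices, so their lengths sum to at most $\alpha$. It follows that $g^\star\leq2\alpha+3$. Approximating $\alpha$ within a factor $n^{1-\epsilon'}$ is NP-hard for every $\epsilon'>0$ \cite{zuckerman}, which completes the proof.
\end{proof}

Three limitations remain. First, the hardness results let $T$ grow and use schedules that vanish at most hours. They do not exclude better ratios for a fixed horizon or for particular data, and no numerical experiments are reported here. Second, for fixed $a$, exact optimality is proved only without a cap, and $\rho(a)$ is bounded rather than evaluated. Third, Algorithm \ref{alg:main} assumes truthful responses, as does \cite{source}.

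\section{Conclusion and Future Work}\label{sec:concl}
In this work, an optimal polynomial-time approximation was obtained for the uncapped load-shifting game between a DR-aggregator and her prosumers. One convex program, followed by a search over two coefficients, approaches the worst-case gap of that program. Exceeding this ratio is Unique-Games-hard, even for a centralized method that sees every private parameter. When the flexibility parameter is unrestricted, passing on a quarter of the market price differences is already optimal.

Open directions include the value of $\rho(2)$, the exact threshold under a binding cap, and guarantees for arbitrary changes of daily demand.

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:hard}}
The symbols $N,T,g_i,g^\star,U,G$ refer to the fixed game, and $G>0$. It suffices to prove the statement with $4\epsilon$ in place of $\epsilon$, for rational $\epsilon$. Expectations over finite sets are uniform unless stated otherwise.

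\subsubsection{Part 1: Matching the Price Distributions}
Lemma \ref{lem:env} gives each prosumer a random tariff, and these tariffs agree in their means. The next lemma makes the whole distribution of each hourly price the same for all prosumers.

\begin{lemma}\label{lem:seed}
There are positive integers $m,B$, functions $f_t:\Omega\to[0,B]$ on $\Omega=\{0,1\}^m$, and permutations $\varphi_{it}$ of $\Omega$, such that
\begin{equation*}
\sum_i\E_{\omega\in\Omega}\,g_i\big((f_t(\varphi_{it}(\omega)))_t\big)\geq U-\epsilon .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\pb\geq0$ maximize $\hat g$. Identify $\Omega$ with $\{0,\dots,2^m-1\}$, and put $h=2^{-m/2}$ and $f_t(\omega)=\bar p_t+h\omega$.

Fix $i$. Lemma \ref{lem:env} gives $\q^0,\dots,\q^{n-1}$ with zero sum and $\frac1n\sum_jg_i(\pb+\q^j)\geq\hat g_i(\pb)-\epsilon/(2N)$. Let $A=\max_{j,t}|q_t^j|$. For each $t$, sort $\Omega$ in increasing order of the key
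\begin{equation*}
s(\omega)=h\omega+q_t^{\,\omega\bmod n},
\end{equation*}
with ties broken arbitrarily. Let $\varphi_{it}(\omega)$ be the position of $\omega$, counted from $0$.

Elements more than $2A/h$ apart keep their order. Hence $|\varphi_{it}(\omega)-\omega|\leq2A/h$, and $|h\varphi_{it}(\omega)-s(\omega)|\leq3A$ for all $\omega$.

Now suppose that $2A\leq h\omega\leq h(2^m-1)-2A$. In residue class $j$, the number of keys below $s(\omega)$ is within $1$ of $(s(\omega)-q_t^j)/(nh)$, whether or not ties are counted. Since $\sum_jq_t^j=0$, summing over $j$ gives $|h\varphi_{it}(\omega)-s(\omega)|\leq nh$.

As $m\to\infty$, both $nh$ and the fraction of excluded $\omega$ tend to zero. The vector $(f_t(\varphi_{it}(\omega)))_t$ therefore differs from $\pb+\q^{\,\omega\bmod n}+h\omega\one$ by $o(1)$ in mean. The residue of $\omega$ becomes uniform, and $g_i$ is Lipschitz and invariant along $\one$. A sufficiently large $m$ thus works for all $i$, and $B$ is any integer bound on the $f_t$.
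\end{proof}

\subsubsection{Part 2: Influential Bits}
For a real function $F$ on a Boolean cube, let $I_j(F)=\E|F(\om)-F(\om^{\oplus j})|$, where $\om^{\oplus j}$ is $\om$ with bit $j$ flipped. The following is the argument of \cite{kkl}.

\begin{lemma}\label{lem:kkl}
If $F$ takes values in $[0,1]$, then for every integer $d\geq1$,
\begin{equation*}
\mathrm{Var}\,F\leq\Big(\frac1d+3^d\max_j\sqrt{I_j(F)}\Big)\sum_jI_j(F).
\end{equation*}
\end{lemma}
\begin{proof}
Let $D_j(\om)=(F(\om)-F(\om^{\oplus j}))/2$. Its Fourier--Walsh coefficient at $S$ is $\widehat F(S)$ if $j\in S$, and zero otherwise. Since $|D_j|\leq1$, both $\E D_j^2$ and $\E|D_j|^{4/3}$ are at most $I_j(F)$. Hence $\sum_{|S|>d}\widehat F(S)^2\leq\frac1d\sum_jI_j(F)$.

The hypercontractive inequality \cite[Ch.~9]{odonnell} states that $\sum_S3^{-|S|}\widehat D(S)^2\leq(\E|D|^{4/3})^{3/2}$ for every real function $D$ on the cube. Applied to each $D_j$, it gives $\sum_{0<|S|\leq d}\widehat F(S)^2\leq3^d\sum_jI_j(F)^{3/2}$. The two bounds add up to the claim.
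\end{proof}

Let the permutations $\varphi_{it}$ act coordinatewise on $\Omega^R=\{0,1\}^{mR}$. For a tuple $\mathbf F=(F_1,\dots,F_T)$ of real functions on $\Omega^R$, define
\begin{align*}
S(\mathbf F)&=\sum_i\E_{\om}\,g_i\big((F_t(\varphi_{it}(\om)))_t\big)\leq G,\\
I(\mathbf F)&=\sum_t\sum_jI_j(F_t).
\end{align*}

\begin{lemma}\label{lem:infl}
For every $K>0$ there is a $\tau>0$, independent of $R$, with the following property. If $S(\mathbf F)\geq g^\star+2\epsilon$ and $I(\mathbf F)\leq K$, then $I_j(F_t)\geq\tau$ for some $t$ and $j$.
\end{lemma}
\begin{proof}
Choose $\nu>0$ so that changing every price by at most $\nu$ changes each $g_i$ by at most $\epsilon/N$. Let $q_t$ be a median of $F_t$, and put
\begin{equation*}
P=\min\Big\{1,\ \sum_t\Pr(|F_t-q_t|>\nu)\Big\}.
\end{equation*}
Each $\varphi_{it}(\om)$ is uniform. With probability at least $1-P$, the argument of $g_i$ is therefore within $\nu$ of $\q$ in every coordinate. Since $g_i\leq G_i$ everywhere, including at $\q$,
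\begin{equation*}
S(\mathbf F)\leq(1-P)g(\q)+PG+\epsilon\leq g^\star+PG+\epsilon .
\end{equation*}
Thus $P\geq\epsilon/G$. For some $t$ and some sign, the event $\pm(F_t-q_t)>\nu$ then has probability at least $\chi=\epsilon/(2TG)$.

Let $F$ be $\pm(F_t-q_t)/\nu$ clipped to $[0,1]$. It equals $0$ with probability at least $1/2$ and equals $1$ with probability at least $\chi$, so $\mathrm{Var}\,F\geq\chi/2$. Also $I_j(F)\leq I_j(F_t)/\nu$. Lemma \ref{lem:kkl} with $d=\lceil4K/(\nu\chi)\rceil$ gives $\max_jI_j(F_t)\geq\nu\big(\nu\chi/(4K3^d)\big)^2$, which can be taken as $\tau$.
\end{proof}

\subsubsection{Part 3: The Reduction}
Set $\alpha=\epsilon/(TmB)$ and $K=2G/\alpha$, and take $\tau$ from Lemma \ref{lem:infl}. Choose a rational $\beta\geq4G/\tau$, and then $\zeta\in(0,1/2)$ with
\begin{equation}\label{eq:zeta}
\zeta<\min\Big\{\frac{\epsilon}{\beta TB},\ \frac\epsilon G\Big(\frac{\tau}{2K}\Big)^2\Big\}.
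\end{equation}
Let $R$ be given by (UG). Consider a unique game with edge multiset $E$ and no isolated vertices. Let $\mu(v)$ be the probability that a random endpoint of a random edge is $v$.

The new game has an hour $(v,t,\om)$ for each vertex $v$, each $t\leq T$ and each $\om\in\Omega^R$. Its market price is $\lambda_t$ plus a common constant, large enough that $\lambda^{\min}\geq B$ and $\lambda^{\max}\leq2\lambda^{\min}$ in the new game. There are three groups of prosumers.
\begin{enumerate}
\item For every $v,i,\om$, a copy of $i$ on the hours $(v,t,\varphi_{it}(\om))$, $t\leq T$, with scale $1$ and weight $\mu(v)2^{-mR}$.
\item For every $v,t,\om$ and bit $j$, a link between $(v,t,\om)$ and $(v,t,\om^{\oplus j})$, with a symmetric interval of half-width $\alpha\mu(v)2^{-mR}$.
\item For every edge $e=(v,v')$ and all $t,\om$, a link between $(v,t,\om\circ\pi_e)$ and $(v',t,\om)$, with a symmetric interval of half-width $\beta2^{-mR}/|E|$. Here $(\om\circ\pi_e)_r=\omega_{\pi_e(r)}$.
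\end{enumerate}
Every link has $\Delta=0$. With half-width $\theta$ and slope $k$, it earns $-\min\{kz^2,\theta|z|\}$, which lies between $-\theta|z|$ and $-\theta|z|+\theta^2/(4k)$. Give all links the slope $k=\sum\theta^2/(4\epsilon)$, where the sum runs over all links. Since $m$ and $R$ are constants, the construction takes polynomial time.

Write a tariff as $F_{vt}(\om)$, and let $\mathbf F_v=(F_{vt})_t$. For $e=(v,v')$, define
\begin{align*}
H_e&=\sum_t\E_{\om}|F_{vt}(\om\circ\pi_e)-F_{v't}(\om)|,\\
X_e&=\frac{S(\mathbf F_v)+S(\mathbf F_{v'})}2-\alpha\frac{I(\mathbf F_v)+I(\mathbf F_{v'})}2-\beta H_e .
\end{align*}
Summing over the three groups shows that the profit lies between $\E_eX_e$ and $\E_eX_e+\epsilon$.

\subsubsection{Part 4: Value at Least $1-\zeta$}
Let $l$ be an optimal labeling, and set $F_{vt}(\om)=f_t(\omega_{l(v)})\in[0,B]$. Lemma \ref{lem:seed} gives $S(\mathbf F_v)\geq U-\epsilon$. Each $F_{vt}$ depends on only $m$ bits, so $I(\mathbf F_v)\leq TmB$. Moreover, $H_e=0$ on satisfied edges and $H_e\leq TB$ on the others. By the choice of $\alpha$ and by (\ref{eq:zeta}), the profit is at least $U-3\epsilon$.

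\subsubsection{Part 5: Value at Most $\zeta$}
Suppose that some tariff earns more than $g^\star+4\epsilon$, so that $\E_eX_e>g^\star+3\epsilon$. Call $e$ \emph{good} if $X_e\geq g^\star+2\epsilon$. Since $X_e\leq G$, at least a fraction $\epsilon/G$ of the edges are good.

On a good edge $e=(v,v')$, the inequalities $X_e\geq0$ and $S\leq G$ imply
\begin{equation*}
I(\mathbf F_v)\leq K,\quad I(\mathbf F_{v'})\leq K,\quad H_e\leq G/\beta\leq\tau/4 .
\end{equation*}
One endpoint also has $S\geq g^\star+2\epsilon$. By Lemma \ref{lem:infl}, one of its functions has a bit of influence at least $\tau$.

Index the bits by pairs $(r,s)$ with $r\leq R$ and $s\leq m$. The triangle inequality gives, for all $t,r,s$,
\begin{equation}\label{eq:transfer}
|I_{(r,s)}(F_{vt})-I_{(\pi_e(r),s)}(F_{v't})|\leq2H_e\leq\tau/2 .
\end{equation}
For every vertex $v$, let $\mathcal L(v)$ be the set of labels $r$ such that $I_{(r,s)}(F_{vt})\geq\tau/2$ for some $s$ and $t$. At both ends of a good edge this list has at most $2K/\tau$ elements. By (\ref{eq:transfer}), some $r\in\mathcal L(v)$ has $\pi_e(r)\in\mathcal L(v')$.

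Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least $(\epsilon/G)(\tau/(2K))^2$, which exceeds $\zeta$ by (\ref{eq:zeta}). This contradicts the assumed value, so no tariff earns more than $g^\star+4\epsilon$. \hfill$\square$

\end{document}
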